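\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\can}{can}
\DeclareMathOperator{\cp}{cap}

\begin{document}

\title{Asymptotically optimal resolvent sums for the exponential function on half-strips under a bound on cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many terms a weighted sum of resolvents needs in order to approximate the exponential function with error $\varepsilon$ on the half-strip $\re z\le0$, $|\im z|\le\alpha$, when the sum may amplify errors in its terms by at most a factor $K$.
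The answer is sharp up to a factor $1+o(1)$ as $\varepsilon\to0$, provided that $K$ grows faster than every power of $\alpha+\log(1/\varepsilon)$.
The case $K=\infty$ is included, and for fixed $\alpha$ it suffices that $K/\log\log(1/\varepsilon)\to\infty$.
The result extends the ``$1/9$'' theorem of Gonchar and Rakhmanov to a trade-off between cost, accuracy, width and cancellation.
On the negative real axis, the rate $9.28903^{-m}$ with $m$ terms is compatible with $K=\varepsilon^{-\theta}$ exactly when $\theta\ge\theta_*\approx0.176$.
If $\alpha$ is fixed and $K$ is a fixed positive power of $m$, geometric convergence is impossible, and the least error is $\exp(-(\pi^2/2+o(1))\,m/\log m)$.
The same numbers of evaluations are optimal among all deterministic adaptive algorithms for the corresponding Laplace inversion problem with worst-case data errors.
\end{abstract}

\section{Introduction}
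\label{sec:intro}

The subject of this paper is the cost of computing the exponential of a square matrix $A$ by a formula of the form
\begin{align}
\exp(A)\approx\sum_{j=1}^{m}w_j\,(z_jI-A)^{-1}.
\label{eq:sum}
\end{align}
The matrix exponential is the basic operation of exponential integrators \cite{HO}, and the general methods for it are surveyed in \cite{Higham}.
Sums like \eqref{eq:sum} arise whenever a quadrature rule is applied to the Bromwich integral.
They suit large problems because the $m$ linear systems do not depend on each other.

Two kinds of such formulas are in use when the spectrum lies near the negative real axis.
Those of the first kind converge geometrically.
They include the trapezoidal rule on Talbot contours that expand with $m$ \cite{Talbot,TWS} and the best rational approximants.
Gonchar and Rakhmanov \cite{GR} proved that the latter converge at Halphen's rate $(9.28903\ldots)^{-m}$, and they also found the rate on sectors.
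Refinements and extensions are given in \cite{Apt,Schmelzer,XZ}.
In these formulas the nodes move into the right half-plane and the weights grow exponentially, so that digits are lost by cancellation.
Formulas of the second kind use a fixed contour.
Their weights stay moderate, but the known error bounds have the slower form $\exp(-cm/\log m)$ \cite{LP}.

Suzuki and Tanaka \cite{ST} considered spectra with large imaginary parts.
They observed the loss of accuracy on expanding Talbot contours and integrated instead over the boundary of a fixed half-strip.
Their method has two costs: a rate $\exp(-cm/\log m)$ on the horizontal sides, and a number of nodes on the vertical side that is proportional to the \emph{product} of the width and the number of digits.
They left open the search for better contours and quadrature rules.
This raises the question of whether the two costs belong to the particular method or are the price of avoiding cancellation.

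The growth of the weights has been controlled or studied for particular families of formulas in \cite{DW,DP,GS}.
To our knowledge, no lower bound that accounts for it has been proved for arbitrary nodes and weights.
Nor have we found in the literature the exact rate of unconstrained approximation on a half-strip whose width grows with the degree.
For an imaginary interval $\ii[-\alpha,\alpha]$, Jawecki and Singh \cite{JS} showed that unitary approximation becomes possible at degree about $\alpha/\pi$.

In this paper we answer the question for arbitrary nodes and weights.
Let $\alpha$ be the half-width, $\e^{-\lambda}$ the error, and $\e^{\kappa}$ the permitted cancellation, and let $\lambda\to\infty$.
If $\alpha/\lambda+\lambda/\kappa$ is bounded, the least $m$ is asymptotic to a function $\nu(\alpha,\lambda,\kappa)$ that we express by two conformal maps.
If $\alpha/\lambda+\lambda/\kappa\to\infty$ and $\kappa/\log(\alpha+\lambda)\to\infty$, it is asymptotic to
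\begin{align}
\Psi(\alpha,\lambda,\kappa):=\frac{\alpha}{\pi}\max\Big\{1,\frac{\lambda}{\kappa}\Big\}+\frac{2}{\pi^2}\,\lambda\log_+\frac{\lambda}{\kappa},
\label{eq:Psi}
\end{align}
where $\log_+t=\log\max\{1,t\}$.
The two terms of \eqref{eq:Psi} have the form of the two costs in \cite{ST}.
Thus neither cost can be removed from a sum \eqref{eq:sum} without giving up a fixed fraction of the digits.

The paper proceeds as follows.
Section~\ref{sec:setting} formulates the problem and defines $\nu$.
Section~\ref{sec:main} states the results for the scalar function, and Section~\ref{sec:matrix} applies them to matrices and to inexact data.
The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Formulas with bounded cancellation}
\label{sec:setting}

\subsection{Error and cancellation}

For $\alpha\ge0$, let $S_\alpha:=\{z\in\C\mid\re z\le0,\ |\im z|\le\alpha\}$.
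A \emph{formula with $m$ nodes} is a function
\begin{align}
r(z)=\sum_{j=1}^m\frac{w_j}{z_j-z},\qquad w_j\in\C,\quad z_j\in\C\setminus S_\alpha .
\label{eq:r}
\end{align}
We define its error and its cancellation by
\begin{align*}
\err_\alpha(r):=\sup_{z\in S_\alpha}|\e^z-r(z)|
\qquad\text{and}\qquad
\can_\alpha(r):=\sum_{j=1}^m\frac{|w_j|}{\dist(z_j,S_\alpha)} .
\end{align*}
The second quantity adds up the maximum moduli of the terms on $S_\alpha$, where $|\e^z|$ has maximum $1$.
For $\lambda>0$ and $0<\kappa\le\infty$, let $N(\alpha,\lambda,\kappa)$ be the least number of nodes of a formula with
\begin{align*}
\err_\alpha(r)\le\e^{-\lambda}\qquad\text{and}\qquad\can_\alpha(r)\le\e^{\kappa}.
\end{align*}
It is nondecreasing in $\alpha$ and $\lambda$ and nonincreasing in $\kappa$.

\begin{rem}
The case $\kappa=\infty$ is the problem of best rational approximation.
Indeed, a rational function of type $(m,m)$ with error $\varepsilon$ on $S_\alpha$ has modulus at most $\varepsilon$ at infinity.
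Dropping its constant term and splitting its multiple poles gives a formula with error at most $3\varepsilon$.
\end{rem}

\subsection{Definition of the rate function by conformal maps}

Let $\HH$ be the upper half-plane and let
\begin{align*}
\mathcal{Z}:=\{P\mid\im P<0\}\cup\{p^2\mid|\re p|<1\}.
\end{align*}
This domain is bounded by $[1,\infty)$ and the half-parabola $\{(1+\ii t)^2\mid t\ge0\}$.
Let $P_0:\HH\to\mathcal Z$ be the conformal map with $P_0(0)=\infty$, $P_0(\infty)=1$ and $|P_0^{-1}(0)|=1$.
On $(0,\infty)$ the function $p_0:=\sqrt{P_0}$ decreases from $\infty$ to $1$.
Appendix~\ref{sec:p0} shows that
\begin{align}
p_0(w)=1+\frac{\mathsf K(k)}{\pi}\int_w^\infty\frac{\dd s}{\sqrt{s^3\,(s^2+2(2k^2-1)s+1)}},
\label{eq:p0}
\end{align}
where $\mathsf K$ and $\mathsf E$ are the complete elliptic integrals and $k=0.9089\ldots$ solves $\mathsf K(k)=2\mathsf E(k)$.

We transplant $P_0$ to the exterior of the half-strip with a vertical slit at $\re z=\kappa$.
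For $0<\kappa<\infty$ and $c\ge0$, let
\begin{align*}
\cD:=\HH\setminus\big(S_\alpha\cup[\kappa,\kappa+\ii c]\big).
\end{align*}
Let $\sigma:\cD\to\HH$ be the conformal map with $\sigma(\ii\alpha)=0$ and $\sigma(z)\sim z$ at infinity.
For $\ell>0$ we put
\begin{align*}
P(z):=P_0(\sigma(z)/\ell),\qquad p(z):=\sqrt{P(z)},
\end{align*}
with $p>0$ on the positive real axis.
The function $P$ has exactly one zero $b\in\cD$.
We define
\begin{align}
I_1:=\int_0^\kappa p(x)\dd x,\qquad
I_2:=\int_\kappa^\infty(p(x)-1)\dd x,\qquad
\nu:=\frac1\pi\im\int_0^bp(z)\dd z ,
\label{eq:I}
\end{align}
where the last path lies in $\cD$.

If $c=0$, then $p$ does not depend on $\kappa$.
In this case let $\ell_*$ be the value of $\ell$ for which $\int_0^\infty(p-1)\dd x=2\lambda$, let $p_*$ be the corresponding function $p$, and define $\kappa_*=\kappa_*(\alpha,\lambda)$ by
\begin{align*}
\int_0^{\kappa_*}p_*(x)\dd x=\lambda .
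\end{align*}
The next lemma is proved in Section~\ref{sec:pf_param}.

\begin{lem}
\label{lem:param}
For $\alpha\ge0$ and $\lambda>0$, the numbers $\ell_*$ and $\kappa_*$ are well defined and continuous.
For $0<\kappa\le\kappa_*$, the equations
\begin{align}
I_1=\lambda,\qquad I_2=\lambda+\kappa
\label{eq:system}
\end{align}
have a unique solution with $\ell>0$ and $c\ge0$.
The resulting value of $\nu$ is continuous in $(\alpha,\lambda,\kappa)$.
\end{lem}

We denote this value by $\nu(\alpha,\lambda,\kappa)$, and we set $\nu(\alpha,\lambda,\kappa):=\nu(\alpha,\lambda,\kappa_*)$ for $\kappa_*<\kappa\le\infty$.
Dilating $\cD$ shows that $\nu$ and $\kappa_*$ are homogeneous of degree one.

\section{Optimal number of nodes for the exponential function}
\label{sec:main}

\subsection{The case where $\alpha/\lambda+\lambda/\kappa$ is bounded}

Our main result is the following theorem, which we prove in Section~\ref{sec:pf_main}.

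\begin{thm}
\label{thm:main}
Let $\lambda\to\infty$, and let $\alpha\ge0$ and $0<\kappa\le\infty$ vary so that $\alpha/\lambda+\lambda/\kappa$ is bounded. Then
\begin{align*}
N(\alpha,\lambda,\kappa)=(1+o(1))\,\nu(\alpha,\lambda,\kappa).
\end{align*}
\end{thm}

For $\kappa=\infty$ this gives the rate of best rational approximation on half-strips.
For $\alpha=0$ it shows how much cancellation Halphen's rate requires.

\begin{cor}
\label{cor:halphen}
Let $\theta_*:=\kappa_*(0,1)\approx0.176$.
For $\theta>0$, the limit of $N(0,\lambda,\theta\lambda)/\lambda$ as $\lambda\to\infty$ exists.
It equals $1/\log(9.28903\ldots)$ for $\theta\ge\theta_*$.
It is strictly decreasing on $(0,\theta_*]$ and tends to infinity as $\theta\to0$.
\end{cor}

\begin{rem}
For $\alpha=0$ and $\kappa=\infty$, Theorem~\ref{thm:main} is the theorem of Gonchar and Rakhmanov, and \eqref{eq:p0} is the elliptic integral of their solution \cite{GR,MM}.
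The point here is that the same function solves the problem with a width and a bound on cancellation after composition with $\sigma$.
Our proof does not use orthogonal polynomials.
It combines Airy functions at the ends of the arc of poles, as in \cite{Apt}, quasiconformal gluing, as in value distribution theory \cite{GO}, and a winding number argument of the kind used in \cite{Tref}.
\end{rem}

\subsection{A lower bound and a formula on a vertical line}

The other cases follow from two estimates that are uniform in the parameters.
We write $T:=\alpha+\lambda$.

\begin{thm}
\label{thm:lower}
We always have $N(\alpha,\lambda,\kappa)\ge\alpha/\pi-1$.
Moreover, there are absolute constants $C$ and $\lambda_0$ such that, for $\lambda\ge\lambda_0$, $\alpha\ge0$ and $0<\kappa\le\lambda$,
\begin{align*}
N(\alpha,\lambda,\kappa)\ge\frac{\alpha\lambda}{\pi\kappa_+}+\frac{2}{\pi^2}\,\lambda\log_+\frac{\lambda}{\kappa_+}-C\Big(\lambda+\frac{\alpha}{\log T}\Big),
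\qquad\kappa_+:=\kappa+11\log T .
\end{align*}
\end{thm}

The matching formula is a trapezoidal rule on the line $\re z=s$.
Let $0<\delta\le1$, $a:=1+\delta$ and $2\le s\le\lambda/a$.
Let $B_0$ be a finite Blaschke product of the half-plane $\re z<s$, of least degree, such that $B_0(\infty)=1$ and
\begin{align}
|B_0|\le\e^{as-\lambda-2}\quad\text{on}\quad Q:=S_\alpha\cap\{\re z\ge-\lambda\}.
\label{eq:B0}
\end{align}
Put $\Lambda:=\lambda+\log T$, $D:=8\Lambda/\delta$, $\tau:=\sqrt{2D/\delta}$ and $Y:=\alpha+2D$, and define
\begin{align*}
B(z):=\e^{a(z-s)}B_0(z),\qquad
\chi(z):=\frac1{\tau\sqrt\pi}\int_{-Y}^{Y}\exp\Big(\frac{(z-s-\ii t)^2}{\tau^2}\Big)\dd t .
\end{align*}
The solutions $z_j$ of $B(z)=1$ lie on $\re z=s$. Our formula is
\begin{align}
r(z):=\sum_{|\im z_j|\le Y+2D}\frac{\e^{z_j}\chi(z_j)}{B'(z_j)}\,\frac1{z_j-z}.
\label{eq:line}
\end{align}

\begin{thm}
\label{thm:upper}
There are $C_\delta$ and $\lambda_\delta$, depending only on $\delta$, such that the following holds for $\lambda\ge\lambda_\delta$, $\alpha\ge0$ and $2\le s\le\lambda/a$.
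Formula~\eqref{eq:line} satisfies $\err_\alpha(r)\le\e^{-\lambda}$ and $\can_\alpha(r)\le C_\delta\e^s(\alpha+\log\lambda)$, and its number of nodes is at most
\begin{align*}
\big(\lambda+2+\log(4\lambda)\big)\Big(\frac{\alpha}{\pi(s-1)}+\frac2{\pi^2}\log\frac Ts\Big)+C_\delta\Lambda .
\end{align*}
\end{thm}

\begin{rem}
The window $\chi$ is a form of Ooura's continuous Euler transformation \cite{Ooura}.
The nodes $B(z_j)=1$ with the weights $1/B'(z_j)$ go back to Clark \cite{Clark}.
\end{rem}

\subsection{The case where $\alpha/\lambda+\lambda/\kappa\to\infty$}

\begin{thm}
\label{thm:asym}
Let $\lambda\to\infty$, and let $\alpha\ge0$ and $0<\kappa\le\infty$ vary so that $\alpha/\lambda+\lambda/\kappa\to\infty$.
Assume either that (i) $\kappa/\log(\alpha+\lambda)\to\infty$, or that (ii) $\alpha$ is bounded and $\e^\kappa/\log\lambda\to\infty$.
Then, with $\Psi$ given by \eqref{eq:Psi},
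\begin{align*}
N(\alpha,\lambda,\kappa)=(1+o(1))\,\Psi(\alpha,\lambda,\kappa).
\end{align*}
\end{thm}

\begin{cor}
\label{cor:stable}
Fix $\alpha\ge0$, and suppose that $K_m/\log m\to\infty$ and $\log K_m=m^{o(1)}$.
The infimum of the errors of the formulas with at most $m$ nodes and cancellation at most $K_m$ is
\begin{align*}
\exp\Big(-\Big(\frac{\pi^2}2+o(1)\Big)\frac m{\log m}\Big).
\end{align*}
\end{cor}

\begin{rem}
In \cite{ST}, the distance from the spectrum to the vertical side of the contour plays the role of $\kappa$.
The Gauss--Legendre bound there decreases by a factor of at most $\e^{2\kappa/\alpha}$ per node, so it takes at least $\alpha\lambda/(2\kappa)$ nodes to reduce it by the factor $\e^{\lambda}$.
For $\kappa\le\lambda$ this is $\pi/2$ times the first term of \eqref{eq:Psi}.
Corollary~\ref{cor:stable} shows that the exponent $m/\log m$ of their double-exponential part has the optimal order.
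\end{rem}

\section{Consequences for matrices and inexact data}
\label{sec:matrix}

Let the numerical range of $A$ lie in $S_\alpha$.
Then $\|(z_jI-A)^{-1}\|_2\le1/\dist(z_j,S_\alpha)$.
By \cite{CP}, $\|f(A)\|_2$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the numerical range, for every $f$ analytic there.
Suppose that each vector $(z_jI-A)^{-1}v$ is replaced by an approximation $\tilde x_j$ with relative error at most $u$. It follows that
\begin{align*}
\Big\|\exp(A)v-\sum_{j=1}^mw_j\tilde x_j\Big\|_2\le\big((1+\sqrt2)\err_\alpha(r)+u\can_\alpha(r)\big)\|v\|_2 .
\end{align*}
Thus the upper bounds of Section~\ref{sec:main} apply to nonnormal matrices of any size.
The lower bounds hold already for matrices of size one.

One might hope to do better with adaptive nodes or a nonlinear combination of the data.
For scalar data this is not so.
Let $\mu$ be a complex measure on $S_\alpha$ of total variation at most $1$, and consider the Laplace pair
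\begin{align*}
f(t)=\int\e^{tz}\dd\mu(z),\qquad\hat f(\zeta)=\int\frac{\dd\mu(z)}{\zeta-z}.
\end{align*}
A deterministic algorithm asks for $\hat f(\zeta)$ at adaptively chosen points $\zeta\notin S_\alpha$ and returns any function of the answers.
Each answer has an error of modulus at most $u/\dist(\zeta,S_\alpha)$.

\begin{thm}
\label{thm:noise}
Let $\log2<\kappa<\infty$ and $u=\e^{-\lambda-\kappa}$.
Let $N_{\mathrm{ad}}$ be the least number of evaluations with which such an algorithm finds $f(1)$ to within $\e^{-\lambda}$, for all $\mu$ and all admissible errors. Then
\begin{align*}
N(\alpha,\lambda,\kappa)\le N_{\mathrm{ad}}\le N(\alpha,\lambda+\log2,\kappa-\log2).
\end{align*}
In particular, Theorems~\ref{thm:main} and~\ref{thm:asym} with finite $\kappa$ also hold for $N_{\mathrm{ad}}$.
\end{thm}

\section{Proofs}
\label{sec:proofs}

We write $z=x+\ii y$.
The two banks of a slit count as different boundary points.

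\subsection{Proof of Lemma~\ref{lem:param}}
\label{sec:pf_param}

Continue $p_0$ from the positive axis into $\HH$.
Near $0$ it maps onto a neighbourhood of infinity in the quadrant $\re p>-1$, $\im p<0$.
Near $\infty$ it maps onto a corner at $1$ with straight sides and angle $3\pi/2$.
By reflection, there are $a_0,a_1>0$ with
\begin{align}
\begin{aligned}
p_0(w)&=-1+w^{-1/2}(a_0+O(w))&&(w\to0),\\
p_0(w)&=1+w^{-3/2}(a_1+O(1/w))&&(w\to\infty).
\end{aligned}
\label{eq:ends}
\end{align}

\begin{lem}
\label{lem:mono}
The quantities in \eqref{eq:I} are continuous in $(\alpha,\kappa,\ell,c)$.
Both $I_1$ and $I_2$ increase strictly with $\ell$, and $I_2$ runs over $(0,\infty)$.
As $c$ increases, $I_2$ decreases strictly and $I_1$ increases strictly to infinity.
\end{lem}

\begin{proof}
Let $\sigma_\alpha$ be the map $\sigma$ for $c=0$.
Its inverse is $w\mapsto\ii\alpha+\int_0^w\sqrt{s/(s-2\alpha/\pi)}\dd s$, and hence $\sigma_\alpha(x)\ge x/2$ for $x>0$.
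We have $\sigma=\varphi\circ\sigma_\alpha$, where $\varphi$ maps $\HH$ minus the arc $\sigma_\alpha([\kappa,\kappa+\ii c])$ onto $\HH$, with $\varphi(0)=0$ and $\varphi(w)\sim w$.

As the arc grows, Loewner's equation gives $\varphi=\varphi_t-\varphi_t(0)$ with $\partial_t\varphi_t=2/(\varphi_t-U_t)$, where $U_t$ is the image of the tip.
Comparing this equation at $\sigma_\alpha(x)$ and at $0$, we see that $\sigma(x)$ decreases strictly with $c$ for $0<x<\kappa$ and increases strictly for $x>\kappa$.
Since $p_0$ is decreasing, all the monotonicity statements follow.

By reflection, $\varphi$ is univalent outside the arc and its mirror image.
By Carath\'eodory's kernel theorem it depends continuously on $(\alpha,\kappa,c)$, locally uniformly there, and in particular near $0$.
Also $\varphi(w)\ge w$ to the right of the arc.
Hence $\sigma(x)/x$ has a positive lower bound for $x>0$, locally uniformly in the parameters.
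Now \eqref{eq:ends} and dominated convergence give the continuity of $I_1$ and $I_2$, and monotone convergence gives the range of $I_2$.
The path defining $\nu$ may start at $\kappa/2$ instead of $0$, so $\nu$ is continuous too.

Finally, $\sqrt{(z-\kappa)^2+c^2}$ maps a domain containing $\cD$ onto $\HH$.
Julia's lemma at infinity gives $\im\sigma(z)\le\im\sqrt{(z-\kappa)^2+c^2}$.
The right-hand side tends to $0$ locally uniformly in $x<\kappa$ as $c\to\infty$.
By reflection, $\varphi'\to0$ uniformly on $[0,\sigma_\alpha(x)]$ for each $0<x<\kappa$.
Thus $\sigma(x)\to0$ and $I_1\to\infty$.
\end{proof}

For $c=0$ the same argument shows that $\int_0^\infty(p-1)\dd x$ increases continuously from $0$ to $\infty$ with $\ell$.
So $\ell_*$ and $\kappa_*$ are well defined and continuous.
We need a perturbed form of \eqref{eq:system}.
We call $(\alpha,\lambda,\kappa,\eta)$ \emph{admissible} if $0\le\eta<\lambda+\kappa$ and $\int_0^\kappa p_*\dd x\le\lambda+\eta$.
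Lemma~\ref{lem:param} is the case $\eta=0$ of the following lemma.

\begin{lem}
\label{lem:eta}
For admissible data, the equations
\begin{align}
I_1=\lambda+\eta,\qquad I_2=\lambda+\kappa-\eta
\label{eq:eta}
\end{align}
have a unique solution $(\ell,c)$, which is continuous in the data.
If $\int_0^\kappa p_*\dd x=\lambda+\eta$, the solution is $(\ell_*,0)$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:mono}, the second equation defines a continuous increasing function $\ell(c)$.
Then $J(c):=I_1(\ell(c),c)-\lambda-\eta$ is continuous in all variables and increases strictly to infinity with $c$.
At $(\ell_*,0)$ we have $I_1+I_2=2\lambda+\kappa$ and $I_1\le\lambda+\eta$, so that $I_2\ge\lambda+\kappa-\eta$.
Hence $\ell(0)\le\ell_*$ and $J(0)\le0$, with equality throughout in the last case of the lemma.
The unique zero of $J$ gives the solution, and strict monotonicity gives its continuity.
\end{proof}

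\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:pf_main}

Until the last step, we fix admissible data with $\eta>0$ and the solution of \eqref{eq:eta}.
We shall build a meromorphic function that is close to $\e^{nz}$ near $S_\alpha$ and has about $\nu n$ poles.
Its principal parts give the upper bound, and its winding number gives the lower bound.

Let $W:=[\kappa-\ii c,\kappa+\ii c]$, with $W:=\emptyset$ if $c=0$.
The boundary of $\cD$ consists of the ray $\ii\alpha+(-\infty,0]$ and a path $\varGamma$ from $\ii\alpha$ through $0$ and around the slit to $+\infty$.
Along $\varGamma$ the function $p$ is real and decreases from $\infty$ to $1$.
Put
\begin{align*}
G(z):=\int_b^zp(\zeta)\dd\zeta .
\end{align*}
This is defined up to sign, and $G^2$ is holomorphic in $\cD$ with a triple zero at $b$.
Near $\varGamma$ we take the branch with $G'>0$ on $\varGamma$.
Then $\re G$ is constant on the vertical parts of $\varGamma$ and increases on the horizontal parts.

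Let $\lambda':=-\re G(0)$.
By \eqref{eq:ends} and \eqref{eq:eta}, we have $G'=1+O(|z|^{-3/2})$ and $\re G=x+2\lambda-\lambda'+o(1)$ near infinity.
Continuation to the ray around $\ii\alpha$ gives $\re G'=-1$ and $\re G=-\lambda'-x$ there.
Continuation around infinity gives the opposite branch.
Therefore $\lambda'=\lambda$, and
\begin{align}
G(0)=-\lambda-\ii\pi\nu,\qquad\re G=\eta\ \text{ on }[\kappa,\kappa+\ii c].
\label{eq:Gvalues}
\end{align}
In particular, $\re G$ has exactly one zero $x_0$ on $\varGamma$, and $0<x_0<\kappa$.

\begin{lem}
\label{lem:tripod}
The set $\re G=0$ consists of three arcs $F_1$, $F_2$, $F_3$ that join $b$ to $\infty$, $-\lambda+\ii\alpha$ and $x_0$, respectively.
The function $G$ vanishes only at $b$, we have $\nu>0$, and $\re z\le x_0$ on $F_3$.
\end{lem}

\begin{proof}
We count the ends of the zero set, as is done for sectors in \cite{XZ}.
In $\cD\setminus\{b\}$ the set is locally an arc, since $G'\ne0$, and three arcs meet at $b$.
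It reaches the boundary only at the three points listed.
Near each of them $\partial_x\re G\ne0$, so exactly one arc ends there.
It contains no closed curve, because $|\re G|$ is subharmonic and $\cD$ is simply connected.
This proves the first assertion.
On each arc $\im G$ is strictly monotone, so $G\neq0$ except at $b$.
Along $F_3$ it increases from $\im G(x_0)=-\pi\nu$ to $0$, and hence $\nu>0$.

For the last assertion, regard $z$ and $u:=1/(P-1)$ as conformal maps of $w=\sigma(z)\in\HH$.
By the Schwarz--Christoffel formula and \eqref{eq:ends}, $\arg z'(w)$ and $\arg u'(w)$ are bounded harmonic functions.
For $w>0$ we have $\arg z'\in\{0,\pm\pi/2\}$ and $\arg u'=0$.
For $w<0$ we have $\arg z'=0$ and
\begin{align*}
u=-\frac1{t^2+4}-\frac{2\ii}{t(t^2+4)},
\end{align*}
where $t>0$ increases with $w$, so that $0<\arg u'<\pi/2$.
By the maximum principle, $\re(\mathrm dz/\mathrm du)>0$ in $\cD$.

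Hence $x$ is strictly monotone on the curve $0\le P<1$, which starts at $b$.
On this curve $\re G=\pm\int p\dd x$, so $F_3$ meets it only at $b$.
This curve is the whole set in $\cD$ where $p$ is real.
Near $x_0$ we have $\im p<0$, and so $\im p<0$ on the interior of $F_3$.
Parametrize $F_3$ from $x_0$ by $p\dd z=\ii\dd t$ with $t$ increasing.
Then $\mathrm dx/\mathrm dt=\im p/|p|^2<0$.
\end{proof}

The three arcs divide $\cD$ into domains $\Omega_1,\Omega_2,\Omega_3$, where $\Omega_j$ lies opposite $F_j$.
Thus $\Omega_1$ is bounded and adjoins $0$, and $\Omega_2$ adjoins $(x_0,\infty)$ and the slit.
From now on $G$ denotes the branch on $\cD\setminus\overline{\Omega}_3$ chosen above.
Its real part is negative in $\Omega_1$ and positive in $\Omega_2$.

Let $H:=z+G$ in $\Omega_1$, and continue $H$ through $\Omega_3$ to $\Omega_2$, where $H=z-G$.
Let $F$ be the union of $F_3$ and its mirror image.
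By reflection, $H'$ and $h:=\re H$ extend to $\C\setminus(S_\alpha\cup W\cup F)$.
The boundary values of $G$ give
\begin{align}
h=-\lambda\ \text{ on }\partial S_\alpha,\qquad h(z)\to-\lambda\ \text{ as }z\to\infty,\qquad h=\kappa-\eta\ \text{ on }W.
\label{eq:h}
\end{align}
Orient $F$ upward.
Since $H'=1-p$ on its right and $H'=1+p$ on its left, a counterclockwise loop around $F$ gives
\begin{align}
\oint H'\dd z=-2\int_Fp\dd z=-4\pi\ii\nu .
\label{eq:period}
\end{align}

\begin{lem}
\label{lem:model}
Let $R$ be so large that $F\cup W\cup\overline\Omega_1\subset\{|z|<R\}$, and let $\mathcal B:=\{|z|<R\}\setminus S_\alpha$.
For large real $n$ there is a meromorphic function $M_n$ in $\mathcal B$, continuous up to the boundary and satisfying $M_n(\bar z)=\overline{M_n(z)}$, with the following properties.
\begin{itemize}
\item[(a)] It has $(\nu+o(1))n$ poles. They are simple and lie within $o(1)$ of $F$, and the residues have modulus at most $\e^{n(x_0+o(1))}$.
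\item[(b)] On compact subsets of $\overline{\mathcal B}$ contained in the indicated sets,
\begin{align*}
M_n-\e^{nz}&=\e^{nH+o(n)}\quad\text{in }\overline\cD\setminus\overline\Omega_2,\\
M_n&=\e^{nH+o(n)}\quad\text{in }\overline\cD\setminus(\overline\Omega_1\cup W).
\end{align*}
The terms $o(n)$ are continuous in $z$ and uniform.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: the upper half.}
We use the following facts about the Airy function \cite{Olver}.
Its zeros are simple and negative.
The sum of $\omega\operatorname{Ai}(\omega w)$ over the three cube roots of unity $\omega$ is zero.
In closed subsectors of $|\arg w|<\pi$,
\begin{align*}
\log\operatorname{Ai}(w)=-\tfrac23w^{3/2}-\tfrac14\log w-\log(2\sqrt\pi)+O(|w|^{-3/2}),
\end{align*}
and this expansion may be differentiated.

By Lemma~\ref{lem:tripod}, $G^2$ has a holomorphic cube root $\xi$ in $\cD$, with a simple zero at $b$.
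It maps the $\Omega_j$ into the three different sectors bounded by the rays $\xi^3\le0$.
Choose the cube root of unity $\omega_j$ so that $|\arg(\omega_j\xi)|<\pi/3$ in $\Omega_j$, and put
\begin{align*}
y_j:=\omega_j\operatorname{Ai}\big(\omega_j(3n/4)^{2/3}\xi\big),\qquad
X:=\frac{y_1}{y_2},\qquad\Phi:=\frac1{1+X}.
\end{align*}
The zeros of $y_j$ lie on $F_j$.
Since $y_1+y_2+y_3=0$, we have $\Phi=-y_2/y_3$ and $\Phi-1=y_1/y_3$.
The expansion gives, locally uniformly,
\begin{align}
\begin{aligned}
X&=\e^{nG+O(1)}&&\text{in }\overline\cD\setminus\overline\Omega_3,\\
\Phi-1&=\e^{n(H-z)+O(1)}&&\text{in }\overline\cD\setminus\overline\Omega_2,\\
\Phi&=\e^{n(H-z)+O(1)}&&\text{in }\overline\cD\setminus\overline\Omega_1 .
\end{aligned}
\label{eq:airy}
\end{align}

\emph{Step 2: the real axis and the slit.}
Let $V$ be the set of points outside $S_\alpha$ within distance $3d$ of $[0,R]\cup W$.
We take $d$ so small that $\overline V$ avoids $\overline\Omega_3$, and also avoids $\ii\alpha$ if $\alpha>0$.
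The domain $V$ is simply connected, and $p$ extends to $V\setminus W$ by reflection.
Since $p$ decreases along $\varGamma$, the measure
\begin{align*}
\mathrm d\mu:=\frac1{2\pi}\big(p(\kappa-0+\ii y)-p(\kappa+0+\ii y)\big)\dd y
\end{align*}
on $W$ is positive.
Its density is H\"older continuous and vanishes at the ends.
By Plemelj's formula, $p(z)+\int(z-t)^{-1}\dd\mu(t)$ is continuous across $W$, and hence holomorphic in $V$.
It has a primitive $G_0$, real on the positive axis, such that
\begin{align*}
\re G=\re G_0-\int\log|z-t|\dd\mu(t).
\end{align*}

Choose monic real polynomials $q_n$ with zeros on $W$ whose counting measures, divided by $n$, converge weakly to $\mu$.
If $c=0$, take $q_n=1$.
Put $X_0:=\e^{nG_0}/q_n$.
On compact subsets of the upper half of $\overline V\setminus W$ we have $X_0=\e^{nG+o(n)}$; a constant factor of modulus one is absorbed in the error term.
Near $W$, the principle of descent and the continuity of the potential of $\mu$ give $|X_0|\ge\e^{n(\re G-o(1))}$ uniformly.
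As $\eta>0$, the function $X_0$ is exponentially large there.

\emph{Step 3: gluing.}
Let $\vartheta$ be a smooth cutoff that equals $1$ within distance $d$ of $[0,R]\cup W$ and $0$ beyond distance $2d$.
In the upper half of $V$, let $\tilde X$ be $X_0$ where $\vartheta=1$ and $X$ where $\vartheta=0$.
In the band between, put
\begin{align*}
\log\tilde X:=\vartheta\log X_0+(1-\vartheta)\log X,
\end{align*}
where both logarithms are the branches of the form $nG+o(n)$.
The band stays away from $W$, $\ii\alpha$ and $b$.
So $n^{-1}\log\tilde X\to G$ in $C^1$ there, and $|G'|$ has a positive lower bound.

Define $\tilde\Phi:=1/(1+\tilde X)$ in the upper half of $V$ and $\tilde\Phi:=\Phi$ in the rest of the upper half of $\mathcal B$.
Extend it by $\tilde\Phi(\bar z)=\overline{\tilde\Phi(z)}$.
Since $X_0$ has this symmetry, $\tilde\Phi$ is meromorphic outside the band and its mirror image.
On these two bands its Beltrami coefficient is $\bar\partial\log\tilde X/\partial\log\tilde X=o(1)$, uniformly.
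Away from $W$, the last two lines of \eqref{eq:airy} hold for $\tilde\Phi$ with $o(n)$ in place of $O(1)$.

We now use the measurable Riemann mapping theorem and the compactness of normalized quasiconformal maps \cite{Ahlfors}.
Every measurable Beltrami coefficient on the unit disk with supremum norm less than $1$ belongs to a unique quasiconformal self-map fixing $0$ and $1$.
These maps tend to the identity, uniformly on the closed disk, as the norm tends to $0$.
Transfer this to $\mathcal B$ by a symmetric Riemann map.
We obtain self-maps $\psi_n$ of $\overline{\mathcal B}$ with the Beltrami coefficient of $\tilde\Phi$.
They commute with conjugation, by uniqueness, and tend uniformly to the identity.
Then
\begin{align*}
\Phi_n:=\tilde\Phi\circ\psi_n^{-1},\qquad M_n:=\e^{nz}\Phi_n
\end{align*}
are meromorphic.
Since $H$ is continuous on the sets in (b), the composition changes the exponents by $o(n)$.
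This proves (b).

\emph{Step 4: the poles.}
Outside $V$ the poles of $\tilde\Phi$ lie on $F$.
In $V$ they solve $\tilde X=-1$, so they lie within $o(1)$ of $F$.
Remove from $F$ a small disk $\Delta$ about $b$ and its mirror image.
Near the remaining arc, a branch of $n^{-1}\log\tilde X$ converges in $C^1$ to a primitive of $p$.
This primitive maps a neighbourhood of the arc univalently onto a thin rectangle along the imaginary axis.
Hence $\log\tilde X$ is a diffeomorphism there for large $n$, and each odd multiple of $\pi\ii$ in its range gives one simple pole.
In $\Delta$ the Airy expansion shows that there are $O(1+n\max_\Delta|G|)$ poles.
Since $\int_Fp\dd z=2\pi\ii\nu$ and $\Delta$ is arbitrarily small, the total number is $(\nu+o(1))n$.

Each pole is surrounded by a closed curve that encloses no other pole and on which $|\tilde\Phi|\le C$, with $C$ independent of $n$.
Indeed, take the curve on which $\log\tilde X$ has distance $1$ from its value at the pole.
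In $\Delta$, we have $\log X=nG+\mathrm{const}+O(1/|nG|)$ in a sector about $F_3$, so this works for all but a bounded number of poles.
For those we take fixed circles in the variable $n^{2/3}\xi$, of which $\Phi$ is a fixed function.

Let $t_j$ be a pole of $\Phi_n$, and apply the maximum principle to $(z-t_j)\Phi_n(z)$ inside the image of the corresponding curve under $\psi_n$.
The residue of $\Phi_n$ is then at most $2RC$ in modulus.
By Lemma~\ref{lem:tripod}, $\re t_j\le x_0+o(1)$.
This proves (a).
\end{proof}

The substitution $z\mapsto nz$ does not change the cancellation.
So $N(n\alpha,\cdot,\cdot)$ counts the nodes needed to approximate $\e^{nz}$ on $S_\alpha$.

\begin{lem}
\label{lem:up}
For $0<\delta<\lambda$ we have $\limsup_{n\to\infty}N(n\alpha,n(\lambda-\delta),n\kappa)/n\le\nu$.
\end{lem}

\begin{proof}
Let $\mathcal B':=\{z\mid|z|<\rho,\ \dist(z,S_\alpha)>t\}$, and use Lemma~\ref{lem:model} with $R=2\rho$.
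The boundary of $\mathcal B'$ consists of a curve $C_1$ parallel to $\partial S_\alpha$ and a circular arc $C_2$.
Take $\rho$ large and then $t$ small.
Then $F\subset\mathcal B'$, the first estimate in (b) applies on $C_1$, and the second applies on $C_2$.
By \eqref{eq:h} we may also assume that $h\le-\lambda+\delta/2$ on both curves and that the ends of $C_1$ have real part less than $-\lambda$.

Let $t_j$ be the poles of $M_n$ and $-w_j$ the residues.
For $z\in S_\alpha$,
\begin{align*}
r(z):=\sum_j\frac{w_j}{t_j-z}=-\frac1{2\pi\ii}\oint_{\partial\mathcal B'}\frac{M_n(\zeta)}{\zeta-z}\dd\zeta .
\end{align*}
Replace $M_n$ by $\e^{n\zeta}$ on $C_1$ and by $0$ on $C_2$.
This changes the right-hand side by at most $\e^{-n(\lambda-\delta/2-o(1))}$.
The curve $C_1$ runs clockwise around $S_\alpha$.
Extending it horizontally to $-\infty$ shows that what remains is $\e^{nz}+O(\e^{-n\lambda})$, uniformly on $S_\alpha$.
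Finally, $\dist(F,S_\alpha)>0$ and $x_0<\kappa$, so (a) gives $\can_\alpha(r)\le\e^{n\kappa}$ for large $n$.
\end{proof}

\begin{lem}
\label{lem:low}
Let $\delta>0$. Let $0<\kappa'<\kappa-\eta$, or let $\kappa'=\infty$ if $c=0$.
Then we have $\liminf_{n\to\infty}N(n\alpha,n(\lambda+\delta),n\kappa')/n\ge\nu$.
\end{lem}

\begin{proof}
Let $r$ have $m\le\nu n$ nodes, with $|r-\e^{nz}|\le\e^{-n(\lambda+\delta)}$ on $S_\alpha$ and $\can_\alpha(r)\le\e^{n\kappa'}$.
We must show that $m\ge(\nu-o(1))n$.
We compare $r$ with $M_n$ on three curves.

First, put $z_*:=-\lambda-\delta$, so that $|r|\le2\e^{-n(\lambda+\delta)}$ on $(-\infty,z_*]$.
Let $s:=\sqrt{z-z_*}$ and $s_j:=\sqrt{z_j-z_*}$.
Multiplying $r$ by $\prod_j(s-s_j)/(s+\bar s_j)$ and using the maximum principle in $\re s>0$, we get
\begin{align*}
|r(z)|\le2\e^{-n(\lambda+\delta)}\prod_{j=1}^m\left|\frac{|s|+|s_j|}{|s|-|s_j|}\right| .
\end{align*}
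Following Newman \cite{Newman}, we average the logarithm of the product using
\begin{align*}
\int_0^\infty\log\left|\frac{t+1}{t-1}\right|\frac{\mathrm dt}t=\frac{\pi^2}2 .
\end{align*}
Choose $\rho_1$ so that the set $|z-z_*|\ge\rho_1$ avoids $F\cup W\cup\overline\Omega_1$ and $h\ge-\lambda-\delta/3$ on it.
Choose $\rho_2$ with $\log(\rho_2/\rho_1)=3\pi^2\nu/\delta$.
The average then yields a circle $|z-z_*|=\rho\in[\rho_1,\rho_2]$ on which $|r|\le2\e^{-n(\lambda+2\delta/3)}$.
Take $R>\rho_2+|z_*|$ in Lemma~\ref{lem:model}.
By (b), $r=o(M_n)$ on the part of this circle outside $S_\alpha$.

Second, suppose that $c>0$.
Since $\dist(z_j,S_\alpha)\le|z_j-z|+|z|$, every formula satisfies
\begin{align}
|r(z)|\le\can_\alpha(r)\Big(1+\frac{|z|}{\min_j|z_j-z|}\Big).
\label{eq:pointwise}
\end{align}
Fix $t_0$ so small that the $2t_0$-neighbourhood of $W$ avoids $F\cup\overline\Omega_3$ and $h\ge(\kappa-\eta+\kappa')/2$ on it.
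For some $t\in[t_0,2t_0]$, the curve $\dist(z,W)=t$ has distance at least $t_0/(2m+2)$ from all nodes.
On it $r=O(n\e^{n\kappa'})=o(M_n)$.

Third, on $\partial S_\alpha\cap\overline{\mathcal B}$ we have $r-\e^{nz}=o(M_n-\e^{nz})$, by (b) and \eqref{eq:h}.

Consider the domain inside the circle, outside $S_\alpha$, and outside the curve around $W$ if $c>0$.
It contains $F$.
On each of the finitely many upper pieces of its boundary, $M_n-r=\e^{nH+o(n)}$ with a continuous error term.
The reflected estimate holds on the lower pieces.
By \eqref{eq:period}, the winding number of $M_n-r$ along the boundary is $-2\nu n+o(n)$.
So $M_n-r$ has at least $2\nu n-o(n)$ poles in the domain.
By (a) it has at most $m+\nu n+o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $N(n\alpha,n\lambda,n\kappa)/n\to\nu(\alpha,\lambda,\kappa)$ for fixed parameters.

Let $\kappa<\kappa_*$.
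For small $\delta>0$, the data $(\alpha,\lambda+\delta,\kappa,\delta)$ and $(\alpha,\lambda-\delta,\kappa+2\delta,\delta)$ are admissible.
Apply Lemma~\ref{lem:up} to the first and Lemma~\ref{lem:low}, with $\kappa'=\kappa$, to the second.
Letting $\delta\to0$ and using Lemma~\ref{lem:eta} gives the limit.

Let $\kappa\ge\kappa_*$.
The upper bound follows from the previous case, the monotonicity of $N$ and the continuity of $\nu$ at $\kappa_*$.
For the lower bound, take $c=0$ and $\ell=\ell_*(\alpha,\lambda-\delta)$.
With any abscissa greater than $\kappa_*(\alpha,\lambda-\delta)$, these solve \eqref{eq:eta} for admissible data with $\eta>0$.
Apply Lemma~\ref{lem:low} with $\kappa'=\infty$ and let $\delta\to0$.

The function $N$ is monotone in each variable, and $\nu$ is continuous on $[0,\infty)\times(0,\infty)\times(0,\infty]$.
Hence the convergence is uniform on compact subsets.
Moreover, $\nu(\alpha,1,\kappa)\ge\nu(0,1,\infty)>0$.
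Taking $n=\lambda$ and using homogeneity completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

If $\err_\alpha(r)<1$, then $\re r(\ii y)$ alternates in sign at the multiples of $\pi$ in $[-\alpha,\alpha]$.
It is a rational function of $y$ of degree at most $2m$.
Hence $m\ge\lfloor\alpha/\pi\rfloor$.

For the second bound, let $\err_\alpha(r)\le\e^{-\lambda}$ and $\can_\alpha(r)\le\e^\kappa$.
We may assume that $m\le T^3$.
Put $d:=\log T$ and $f:=\e^z-r$.
Choose $s\in[\kappa+10d,\kappa+10d+1]$ so that the lines $x=s$ and $x=s-d$ have distance at least $1/(4m+4)$ from all nodes.
For large $\lambda$ we have $s\le\min\{\kappa_+,2T\}$, and \eqref{eq:pointwise} gives
\begin{align}
|f(z)|&\le5\e^s|z-s-T|/T&&(x=s),\label{eq:f1}\\
|f(z)|&\ge\e^{s-d-1}&&(x=s-d,\ |y|\le T).\label{eq:f2}
\end{align}

Let $g(z,t):=\log|(z+\bar t-2s)/(z-t)|$ be the Green function of the half-plane $x<s$, and put
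\begin{align*}
v(z):=s+\log\frac{5|z-s-T|}T+\sum_{\re z_j<s}g(z,z_j)-\log|f(z)| .
\end{align*}
Then $\e^{-v}$ is the modulus of a bounded analytic function in this half-plane.
By \eqref{eq:f1}, $v$ is nonnegative and superharmonic, and $v\ge s+\lambda$ on $S_\alpha$.
We have $\int_{\mathbb R}g(s-d+\ii y,t)\dd y=2\pi\min\{d,s-\re t\}$.
Together with \eqref{eq:f2}, this gives
\begin{align}
\int_{-T}^Tv(s-d+\ii y)\dd y\le2T(d+4)+2\pi dm .
\label{eq:vup}
\end{align}

We bound $v/(s+\lambda)$ from below by harmonic measures.
For $|y|\le\alpha$ we use the harmonic measure $\omega$ of $\ii[-\alpha,\alpha]$ in the strip $0<x<s$.
Its Poisson kernel on $x=s-d$ is
\begin{align*}
\varpi(t)=\frac1{2s}\,\frac{\sin(\pi d/s)}{\cosh(\pi t/s)+\cos(\pi d/s)} .
\end{align*}
It has mass $d/s$, and $\int|t|\varpi(t)\dd t=O(d)$ because $d\le s/2$. Hence
\begin{align*}
\int_{-\alpha}^\alpha\omega(s-d+\ii y)\dd y\ge\int(2\alpha-|t|)\varpi(t)\dd t=\frac{2\alpha d}s-O(d).
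\end{align*}

For $y=\alpha+t$ with $0\le t\le\lambda$, we use the harmonic measure of the ray $\ii\alpha+(-\infty,0]$ in the half-plane.
It equals $(2/\pi)\re\arcsin w$ with $w=(s+\ii\alpha-z)/s$. At $x=s-d$,
\begin{align*}
\re\arcsin w\ge\frac{|w+1|-|w-1|}2\ge\frac{\re w}{1+|w|}\ge\frac d{2s+t}.
\end{align*}
The same holds for $y=-\alpha-t$.
Thus the left-hand side of \eqref{eq:vup} is at least
\begin{align*}
(s+\lambda)\,d\,\Big(\frac{2\alpha}s+\frac4\pi\log\Big(1+\frac\lambda{2s}\Big)-O(1)\Big).
\end{align*}
The terms $2\alpha d$ on the two sides cancel, and we obtain
\begin{align*}
m\ge\frac{\alpha\lambda}{\pi s}+\frac2{\pi^2}\,\lambda\log\Big(1+\frac\lambda{2s}\Big)-O\Big(s+\lambda+\frac\alpha d\Big).
\end{align*}
Since $s\le\kappa_+=O(\lambda+\alpha/d)$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $g$ again be the Green function of $x<s$.
For a closed rectangle $Q'$ in this half-plane, let $1/\cp Q'$ be the least Green energy of a probability measure on $Q'$.
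Then $2\pi\cp Q'$ is the infimum of the Dirichlet integrals of functions equal to $1$ on $Q'$ and $0$ on $x=s$; see \cite{Bagby}.

\begin{lem}
\label{lem:fekete}
With an absolute constant $C$,
\begin{align*}
\deg B_0\le\big(\lambda+2+\log(4\lambda)-as\big)\Big(\frac\alpha{\pi(s-1)}+\frac2{\pi^2}\log\frac Ts+C\Big).
\end{align*}
\end{lem}

\begin{proof}
Let $Q'$ be the rectangle $Q$ enlarged by $1$ on each side.
Let $b_0,\dots,b_k\in Q$ minimize $\sum_{i\ne j}g(b_i,b_j)$.
Spread each unit mass over the circle of radius $1$ about $b_i$.
This does not increase the mutual energies, and each circle has energy $\log(2(s-\re b_i))\le\log(4\lambda)$.
Hence, for some $i$,
\begin{align*}
\sum_{j\ne i}g(b_i,b_j)\ge\frac{k+1}{\cp Q'}-\log(4\lambda).
\end{align*}
By minimality, the same holds with any point of $Q$ in place of $b_i$.
So the Blaschke product with zeros $b_j$, $j\ne i$, satisfies \eqref{eq:B0} when $k=\lfloor(\lambda+2+\log(4\lambda)-as)\cp Q'\rfloor$.

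To bound the capacity, put $t_1:=s-x$, $t_2:=\max\{|y|-\alpha-1,0\}$ and $\rho:=(t_1^2+t_2^2)^{1/2}$, and use the function
\begin{align*}
\min\Big\{\frac{t_1}{s-1},\ \frac2\pi\arctan\frac{t_1}{t_2},\ \max\Big\{2-\frac\rho{3T},0\Big\}\Big\}.
\end{align*}
The first entry is the smallest only where $t_1,t_2\le s-1$, and it contributes at most $2\alpha/(s-1)+O(1)$ to the Dirichlet integral.
The second is constant where $t_2=0$ and is the smallest only where $2(s-1)/\pi\le\rho\le6T$.
It contributes at most $(4/\pi)\log(T/s)+O(1)$.
The third contributes $O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The argument of $B(s+\ii y)$ increases with $y$, and $B'(z_j)>0$ is its derivative.
So \eqref{eq:line} has at most $\deg B_0+a(Y+2D)/\pi+1$ nodes.
The term $a\alpha/\pi$ is absorbed by the term $-as\alpha/(\pi(s-1))$ in Lemma~\ref{lem:fekete}.
This gives the stated count.

The function $\re\big((1+B)/(1-B)\big)$ is positive and harmonic for $x<s$.
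It therefore dominates the sum of its boundary atoms $2(s-x)/(B'(z_j)|z_j-z|^2)$.
On $x=s-1$ we have $|B|\le\e^{-1}$, and hence
\begin{align}
\sum_{|\im z_j-y|\le1}\frac1{B'(z_j)}\le3\qquad(y\in\mathbb R).
\label{eq:clark}
\end{align}
Since $0<\chi<1$ on $x=s$, summing over unit intervals gives $\can_\alpha(r)\le C\e^s(\alpha+\log D)$.
This implies the stated bound on the cancellation.

It remains to bound the error.
We have $D^2/\tau^2=4\Lambda$. So for $|x-s|\le D$,
\begin{align*}
|\chi(z)|\le\e^{4\Lambda}\chi(s+\ii y),\qquad|1-\chi(z)|\le\e^{4\Lambda}\big(1-\chi(s+\ii y)\big).
\end{align*}
The last expression is at most $\e^{-12\Lambda}$ for $|y|\le\alpha$.
Also $\chi(s+\ii y)\le\exp(-(|y|-Y)^2/\tau^2)$ for $|y|\ge Y$.
By \eqref{eq:clark}, extending the sum \eqref{eq:line} to all $z_j$ changes it on $S_\alpha$ by at most $C_\delta\e^{s-16\Lambda}$.

Fix $z\in S_\alpha$, and choose $D'\in\{D,D-2\}$ with $|x-(s-D')|\ge1$.
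Apply the residue theorem to
\begin{align*}
\frac{\e^\zeta\chi(\zeta)}{(1-B(\zeta))(\zeta-z)}
\end{align*}
in the strip $s-D'<\re\zeta<s+D$.
Horizontal cross-cuts at large odd multiples of $\pi/a$ contribute nothing in the limit.
On the right side $|B|\ge\e^{aD}$, and on the left side $|B|\le1/2$.
Thus on both sides the integrand is $O(\e^{s-4\Lambda})\,\chi(s+\ii\im\zeta)$, and the integrals are $O(Y\e^{s-4\Lambda})=o(\e^{-\lambda})$, uniformly in $\alpha$ and $s$.

If $z$ lies to the left of the strip, then $r(z)$ and $\e^z$ are both $o(\e^{-\lambda})$. Otherwise
\begin{align*}
r(z)-\e^z=\e^z\,\frac{\chi(z)-1+B(z)}{1-B(z)}+o(\e^{-\lambda}).
\end{align*}
On $S_\alpha$ we have $|B|\le\e^{-2}$.
Moreover $|\e^zB|\le\e^{-\lambda-2}$, by \eqref{eq:B0} on $Q$ and trivially for $x<-\lambda$.
So the error is at most $(2\e^{-2}+o(1))\e^{-\lambda}$.
\end{proof}

\subsection{Proofs of the remaining results}

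\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Since $\alpha/\lambda+\lambda/\kappa\to\infty$, we have $\lambda=o(\Psi)$.
As $\alpha\le\pi\Psi$, the quantities $\alpha/\log T$, $\Lambda$ and $\lambda\log(T/\lambda)\le\sqrt{\alpha\lambda}$ are also $o(\Psi)$.

In case (i), $\kappa_+\sim\kappa$, and Theorem~\ref{thm:lower} gives $N\ge(1-o(1))\Psi$; we use its first bound when $\kappa>\lambda$.
Theorem~\ref{thm:upper} with $s=\min\{\kappa-2\log T,\lambda/a\}$ gives $N\le(1+\delta+o(1))\Psi$, and $\delta$ is arbitrary.

In case (ii), $\lambda/\kappa\to\infty$, the terms with the factor $\alpha$ are $O(\lambda)$, and $\log(\lambda/\kappa_+)\sim\log(\lambda/\kappa)$.
This gives the lower bound.
For the upper bound take $\delta=1$, with $s=\kappa/2$ if $\kappa\ge\log\lambda$ and $s=2$ otherwise.
In both cases the cancellation is at most $\e^\kappa$ for large $\lambda$, and $\log(T/s)\sim\log(\lambda/\kappa)$.
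\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
For fixed $t>0$, put $\lambda=t\pi^2m/(2\log m)$ and $\kappa=\log K_m$.
Case (ii) of Theorem~\ref{thm:asym} gives $N(\alpha,\lambda,\kappa)\sim tm$.
Take $t$ slightly below and slightly above $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:halphen}]
By Theorem~\ref{thm:main} the limit is $\nu(0,1,\theta)$.
Its value for $\theta\ge\theta_*$ is computed in Appendix~\ref{sec:p0}.
It is continuous and nonincreasing, and by Theorem~\ref{thm:lower} it tends to infinity as $\theta\to0$.
So it suffices to show that it is real-analytic on $(0,\theta_*)$, where $c>0$.
For $\alpha=0$,
\begin{align*}
\sigma(z)=\sqrt{(z-\kappa)^2+c^2}+\sqrt{\kappa^2+c^2},
\end{align*}
with the first root negative on $(0,\kappa)$.
Thus $I_1$, $I_2$ and $\nu$ are real-analytic in $(\kappa,\ell,c)$ for $c>0$.
Differentiation under the integral shows that $\partial_\ell I_1$, $\partial_cI_1$ and $\partial_\ell I_2$ are positive and $\partial_cI_2$ is negative.
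The Jacobian of \eqref{eq:system} is therefore nonzero, and the implicit function theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Applying a formula $r$ to the data gives an error of at most $\err_\alpha(r)+u\can_\alpha(r)$.
This proves the upper bound.

The lower bound is the duality argument of optimal recovery \cite{MR}.
Answer $0$ to every query, let $z_1,\dots,z_m$ be the points chosen, and put $d_j:=\dist(z_j,S_\alpha)$.
Give $C_0(S_\alpha)\oplus\C^m$ the norm $\|\phi\|_\infty+u\sum_j|w_j|/d_j$.
The pairs $(r,w)$ related by \eqref{eq:r} form a finite-dimensional subspace.
Its distance from $(\e^z,0)$ is
\begin{align*}
\epsilon:=\min_w\big(\err_\alpha(r)+u\can_\alpha(r)\big).
\end{align*}
By the Hahn--Banach theorem, there is a measure $\mu$ of total variation at most $1$ with $f(1)=\epsilon$ and $|\hat f(z_j)|\le u/d_j$ for all $j$.
Both $\mu$ and $-\mu$ are consistent with the answers, so $\epsilon\le\e^{-\lambda}$.
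The minimizing formula then has error at most $\e^{-\lambda}$ and cancellation at most $\e^\kappa$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

Under the assumptions of Theorems~\ref{thm:main} and~\ref{thm:asym}, we found the leading term of the number of resolvents needed for the exponential function on a half-strip with a given bound on cancellation.
For a fixed width, geometric convergence costs a fixed fraction of the digits, and with polynomial cancellation the best exponent is $\pi^2m/(2\log m)$.

Several questions remain.
Our bounds do not determine the leading constant when $\alpha\to\infty$ and the cancellation is only polynomial in $\alpha+\lambda$, or when it is bounded by a constant.
The lower bounds concern sums of independent resolvents and scalar Laplace data.
They do not cover methods that feed one solve into the next, such as product forms, repeated squaring and rational Krylov methods.
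Finally, the results are asymptotic, and we have not tested the formulas numerically.

\appendix
\section{Explicit form of $p_0$}
\label{sec:p0}

Let $P_0^{-1}(0)=\e^{\ii\phi}$, $k:=\sin(\phi/2)$ and $q(s):=s^2-2s\cos\phi+1$.
The function $(p_0')^2=(P_0')^2/(4P_0)$ is meromorphic in $\HH$ with one simple pole, and it is real and analytic on $\mathbb R\setminus\{0\}$.
By reflection and \eqref{eq:ends}, it equals $\gamma^2/(w^3q(w))$ for some $\gamma>0$. Hence
\begin{align*}
p_0(w)=1+\gamma\int_w^\infty\frac{\dd s}{\sqrt{s^3q(s)}} .
\end{align*}
Write $\mathsf K,\mathsf E$ for the complete elliptic integrals of modulus $k$, and $\mathsf K',\mathsf E'$ for the complementary ones.
The substitution $s=\tan^2(t/2)$ gives, as $w\to+0$,
\begin{align*}
\int_w^\infty\frac{\dd s}{\sqrt{s^3q(-s)}}&=\frac2{\sqrt w}+2\mathsf K-4\mathsf E+o(1),\\
\int_w^\infty\frac{\dd s}{\sqrt{s^3q(s)}}&=\frac2{\sqrt w}+2\mathsf K'-4\mathsf E'+o(1).
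\end{align*}
Comparing the constant terms with \eqref{eq:ends} on the negative and the positive axis, we find $\mathsf K=2\mathsf E$ and $\gamma(4\mathsf E'-2\mathsf K')=2$.
Legendre's relation then gives $\gamma=\mathsf K/\pi$, which proves \eqref{eq:p0}.

For $\alpha=c=0$ we have $\sigma(z)=z$.
Integrate by parts along $[0,1]$ and then along the unit circle. With \eqref{eq:Gvalues} this gives
\begin{align*}
\lambda+\ii\pi\nu=\ell\gamma\int_0^{\e^{\ii\phi}}\frac{\dd s}{\sqrt{sq(s)}}=\ell\gamma(\mathsf K'+\ii\mathsf K).
\end{align*}
Thus $\lambda/\nu=\pi\mathsf K'/\mathsf K=\log(9.28903\ldots)$, in agreement with \cite{GR}.
Moreover $\theta_*=w_*/(\gamma\mathsf K')$, where $\int_0^{w_*}p_0\dd w=\gamma\mathsf K'$.
Expanding $q^{-1/2}$ in powers of $s$ gives $w_*\approx0.214$, and $\gamma\mathsf K'\approx1.217$.
Hence $\theta_*\approx0.176$.

\begin{thebibliography}{99}

\bibitem{HO} M.~Hochbruck and A.~Ostermann, Exponential integrators, \emph{Acta Numer.} 19 (2010), 209--286.

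\bibitem{Higham} N.~J. Higham, \emph{Functions of Matrices: Theory and Computation}, SIAM, 2008.

\bibitem{Talbot} A.~Talbot, The accurate numerical inversion of Laplace transforms, \emph{J. Inst. Math. Appl.} 23 (1979), 97--120.

\bibitem{TWS} L.~N. Trefethen, J.~A.~C. Weideman and T.~Schmelzer, Talbot quadratures and rational approximations, \emph{BIT} 46 (2006), 653--670.

\bibitem{GR} A.~A. Gonchar and E.~A. Rakhmanov, Equilibrium distributions and degree of rational approximation of analytic functions, \emph{Math. USSR-Sb.} 62 (1989), 305--348.

\bibitem{Apt} A.~I. Aptekarev, Sharp constants for rational approximations of analytic functions, \emph{Sb. Math.} 193 (2002), 1--72.

\bibitem{Schmelzer} T.~Schmelzer, The `1/9'-problem for the $\varphi$-functions, arXiv:2609.14489 (2026).

\bibitem{XZ} F.~Xue and T.~Zhang, Pole rigidity in root-optimal rational approximation of the exponential on infinite sectors, arXiv:2611.19119 (2026).

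\bibitem{LP} M.~L\'opez-Fern\'andez and C.~Palencia, On the numerical inversion of the Laplace transform of certain holomorphic mappings, \emph{Appl. Numer. Math.} 51 (2004), 289--303.

\bibitem{ST} M.~Suzuki and K.~Tanaka, Computation of the exponential function of matrices by a formula without oscillatory integrals on infinite intervals, arXiv:2411.19086 (2024).

\bibitem{DW} B.~Dingfelder and J.~A.~C. Weideman, An improved Talbot method for numerical Laplace transform inversion, \emph{Numer. Algorithms} 68 (2015), 167--183.

\bibitem{DP} N.~Deniskin and F.~Poloni, Error analysis of Abate--Whitt methods for inverse Laplace transforms and a new algorithm for queuing theory applications, arXiv:2510.14799 (2025).

\bibitem{GS} S.~G\"uttel and S.~Shao, Uniform-in-time rational approximation of the matrix exponential with real poles, arXiv:2607.18018 (2026).

\bibitem{JS} T.~Jawecki and P.~Singh, Unitary rational best approximations to the exponential function, arXiv:2312.13809 (2023).

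\bibitem{MM} A.~P. Magnus and J.~Meinguet, The elliptic functions and integrals of the `1/9' problem, \emph{Numer. Algorithms} 24 (2000), 117--139.

\bibitem{GO} A.~A. Goldberg and I.~V. Ostrovskii, \emph{Value Distribution of Meromorphic Functions}, Amer. Math. Soc., 2008.

\bibitem{Tref} L.~N. Trefethen, Near-circularity of the error curve in complex Chebyshev approximation, \emph{J. Approx. Theory} 31 (1981), 344--367.

\bibitem{Ooura} T.~Ooura, A continuous Euler transformation and its application to the Fourier transform of a slowly decaying function, \emph{J. Comput. Appl. Math.} 130 (2001), 259--270.

\bibitem{Clark} D.~N. Clark, One dimensional perturbations of restricted shifts, \emph{J. Analyse Math.} 25 (1972), 169--191.

\bibitem{CP} M.~Crouzeix and C.~Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, \emph{SIAM J. Matrix Anal. Appl.} 38 (2017), 649--655.

\bibitem{Olver} F.~W.~J. Olver, \emph{Asymptotics and Special Functions}, Academic Press, 1974.

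\bibitem{Ahlfors} L.~V. Ahlfors, \emph{Lectures on Quasiconformal Mappings}, 2nd ed., Amer. Math. Soc., 2006.

\bibitem{Newman} D.~J. Newman, Rational approximation to $|x|$, \emph{Michigan Math. J.} 11 (1964), 11--14.

\bibitem{Bagby} T.~Bagby, The modulus of a plane condenser, \emph{J. Math. Mech.} 17 (1967), 315--329.

\bibitem{MR} C.~A. Micchelli and T.~J. Rivlin, A survey of optimal recovery, in \emph{Optimal Estimation in Approximation Theory}, Plenum, 1977, 1--54.

\end{thebibliography}

\end{document}
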